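# Sharp Local Evaluation Complexity for Equality Constrained Optimization under Second-Order Sufficiency Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how many evaluations are needed to locate a solution of an equality constrained problem from a nearby point when the constraint gradients may be dependent, or arbitrarily close to dependent. We assume Lipschitz second derivatives and a quantitative form of second-order sufficiency for one unknown multiplier. There is no constraint qualification, and the error in the initial multiplier must be bounded but need not be small.

We give a trust region iteration that responds to a rejected step by correcting the multipliers. Its radius of convergence and its cost depend only on the constants in the assumptions. If an evaluation supplies the Hessian of the Lagrangian, accuracy $\varepsilon$ takes $(4+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations. If it supplies the separate Hessians of the objective and of all the constraints, the number is $\log_{3/2}\log_2(1/\varepsilon)+O(1)$. In the worst case over all dimensions, both counts are optimal, including the constants $4$ and $3/2$, even for randomized algorithms.

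We also show that the cost cannot remain polynomial, unless NP = RP, when second-order sufficiency is weakened to quadratic growth of an exact penalty function. Finally, we attach the iteration to an arbitrary global method without knowledge of the constants.

# Chapter 1. Introduction

Our subject is

**Problem ENLP:**
$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. We write
$$l(x,\lambda)=f(x)+\lambda^Th(x),\qquad L(x,\lambda,\rho)=l(x,\lambda)+\rho\|h(x)\|^2 .$$
The columns of $\nabla h$ are the constraint gradients. Norms are Euclidean, or the induced operator norms.

The classical analysis of successive quadratic programming (SQP) requires full rank of $\nabla h$ and second-order sufficiency. Williamson [1991] designed a trust region algorithm that needs these properties only at the solution, and two difficulties stand out in her account. The algorithm must estimate the rank of $\nabla h$ and treat several ill-conditioned cases separately. Also, one version of it could reach the solution and fail to recognize it, because its multipliers gave the reduced Hessian the wrong curvature. Her remedy, least squares multipliers, relies on full rank at the solution.

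We ask how fast an algorithm can converge when nothing is assumed about the rank of $\nabla h$, even at the solution, and the multiplier estimate is poor. A rate that sets in only after the error is below the smallest nonzero singular value of $\nabla h$ does not answer this question. We want bounds that are uniform over problems.

Let $x_0$, $\lambda_0$ and $\Delta_0>0$ be the starting point, multiplier and radius. Let $f$ and $h$ be twice continuously differentiable on an open convex set $\Omega$ containing $\{x:\|x-x_0\|\le2\Delta_0\}$. Our assumptions involve constants $\gamma,D,K>0$ and $M,\rho\ge0$.

**A1.** There is a nonempty closed set $X_*$ on which $h=0$ and $f=f_*$, and there is a vector $\lambda_*$, such that
$$L(x,\lambda_*,\rho)\ge f_*+\gamma\operatorname{dist}(x)^2\quad\text{on }\Omega .$$
Here $\operatorname{dist}(x)$ is the distance from $x$ to $X_*$.

**A2.** $\nabla h$ is $K$-Lipschitz on $\Omega$. Enlarging $K$ if necessary, we take $\kappa:=DK/\gamma\ge1$.

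**A3.** $\nabla_x^2l(\cdot,\lambda)$ is $M$-Lipschitz on $\Omega$ whenever $\|\lambda-\lambda_*\|\le D$.

**A4.** $\|\lambda_0-\lambda_*\|\le D$, $\operatorname{dist}(x_0)\le\Delta_0/4$, and $\Delta_0\le R/2$, where $R>0$ satisfies
$$MR+\rho K^2R^2\le2^{-17}\gamma/\kappa. \tag{1.1}$$

The constants are available to the algorithm until Chapter 6. The singular values of $\nabla h$ can affect our bounds only through these constants. Assumption A1 allows nonisolated solutions, and it follows locally from second-order sufficiency.

**Lemma 1.1** Suppose that A2 and A3 hold, $x_*\in\Omega$, $h(x_*)=0$, $\nabla_xl(x_*,\lambda_*)=0$, and
$$\nabla_x^2l(x_*,\lambda_*)+\rho\nabla h(x_*)\nabla h(x_*)^T\succeq4\gamma I. \tag{1.2}$$
Then the inequality in A1 holds with $X_*=\{x_*\}$ at every $x=x_*+e\in\Omega$ for which $M\|e\|+\rho K^2\|e\|^2\le\gamma$.

**Proof** By A2, $\|\nabla h(x_*)^Te\|^2\le2\|h(x)\|^2+K^2\|e\|^4/2$. Taylor's theorem now gives
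$$l(x,\lambda_*)-f_*\ge2\gamma\|e\|^2-\rho\|h(x)\|^2-\tfrac14\rho K^2\|e\|^4-\tfrac16M\|e\|^3. \qquad\square$$

By Finsler's lemma, (1.2) holds for some $\gamma$ and $\rho$ exactly when the Hessian is positive definite on the null space of $\nabla h(x_*)^T$.

As an example, minimize $sx$ subject to $x^2=s^2$, where $s>0$. With $\lambda_*=1/2$, A1–A3 hold on the whole line for $X_*=\{-s\}$, with constants independent of $s$. Yet $x=s$ is another local minimizer, with full rank, at distance $2s$. An algorithm with a uniform radius of convergence to $X_*$ must be able to leave such a point.

We distinguish two kinds of evaluation.

- An **SQP evaluation** at $(x,\lambda)$ returns $f$, $h$, $\nabla f$ and $\nabla h$ at $x$, together with $\nabla_x^2l(x,\lambda)$.
- A **full evaluation** at $x$ returns $f$, $h$ and all their first and second derivatives.

Our main result is the following count of the evaluations needed to find $x$ with $\operatorname{dist}(x)\le\varepsilon$.

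| Evaluation | Number needed | Upper bound | Lower bound |
|---|---|---|---|
| SQP | $(4+o(1))\dfrac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$ | Theorem 4.1 | Theorem 5.1 |
| Full | $\log_{3/2}\log_2(1/\varepsilon)+O(1)$ | Theorem 4.2 | Theorem 5.2 |

The upper bounds hold under A1–A4 and do not depend on $n$ or $m$. The lower bounds hold for one fixed choice of the constants, with $n$ and $m$ allowed to grow as $\varepsilon\to0$. On a fixed regular problem, the Hessian of the Lagrangian is all the curvature information that quadratic convergence needs. In the uniform setting, using only that Hessian costs exponentially more evaluations.

# Chapter 2. Trust Region Subproblems for Ill-conditioned Constraints

## 2.1 Background

Celis, Dennis and Tapia [1985] replaced the linearized equations of SQP by an inequality.

**CDT Subproblem:**
$$\text{minimize }\ \nabla_xl^Ts+\tfrac12s^T\nabla_x^2l\,s\quad\text{subject to }\ \|h+\nabla h^Ts\|\le\theta,\quad\|s\|\le\Delta .$$

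This subproblem makes sense for any rank of $\nabla h$. Because it is expensive when the model is nonconvex, Williamson [1991] solved it on a two-dimensional subspace.

Fast local convergence without full rank comes from the stabilized SQP methods of Wright [1998], Hager [1999] and Izmailov and Solodov [2012]. It also comes from rank identification, in Izmailov and Solodov [2004], and from augmented Lagrangian methods, in Fernández and Solodov [2012]. These are the results closest to ours. They require a starting multiplier near a suitable exact multiplier. Their neighborhoods and constants rest on an error bound or rank estimate that deteriorates with the smallest nonzero singular value of $\nabla h(x_*)$. From other starting multipliers, Newton-type methods are often attracted to critical multipliers and converge only linearly; see Izmailov and Solodov [2015].

Anitescu [2002] obtained superlinear convergence from quadratic models of the constraints under the Mangasarian–Fromovitz condition, which for equalities means full rank. For quadratic problems with an exact semidefinite relaxation, Wang and Kılınç-Karzan [2025] search for multipliers that convexify the problem and then apply an accelerated first-order method.

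Among recent work, Berahas, Curtis, O'Neill and Robinson [2021] prove global convergence with rank-deficient Jacobians. Dimou and O'Neill [2026] and Goyens and Grapiglia [2026] bound the cost of reaching approximate stationarity. Curtis, Guo and Robinson [2026] prove a local linear rate whose constants involve the smallest singular value. We know of no earlier superlinear rate that is uniform under A1–A4, and of no matching lower bound.

## 2.2 The New Trust Region Subproblem

Fix $\lambda$. The iteration works with a pair $(\tilde f,\tilde h)$, which is either $(f,h)$ itself or its second-order Taylor polynomial at a point of $\Omega$. In both cases $\nabla\tilde h$ is $K$-Lipschitz.

Let $q_u$ be the second-order Taylor polynomial of $\tilde f+\lambda^T\tilde h$ at $u$, including the constant term. Let $a_u$ be the first-order Taylor polynomial of $\tilde h$ at $u$.

**Subproblem TR$(u,r)$:**
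$$\text{minimize } q_u(v)\quad\text{over}\quad E(u,r)=\Big\{v:\ \frac{\|v-u\|^2}{r^2}+\frac{\|a_u(v)\|^2}{K^2r^4}\le1\Big\}.$$

This is the CDT subproblem with $\theta=Kr^2$ and with its two constraints added together. Unless $E(u,r)$ is empty or a single point, an affine change of variables turns it into a ball. The subproblem is therefore the ordinary trust region subproblem of Moré and Sorensen [1983], which can be solved globally even when $q_u$ is nonconvex. No rank decision is needed.

## 2.3 Overview of the Algorithm

Since $l(\cdot,\lambda)=f_*$ on $X_*$ for every $\lambda$, a trust region that contains a solution has minimum value at most about $f_*$, however poor $\lambda$ is. If the minimizer $y$ is far from $X_*$, then A1 forces $(\lambda_*-\lambda)^Th(y)$ to be positive. A bad step thus tells us how to improve the multipliers.

Chapter 3 turns this observation into a computable test. Chapters 4 and 5 prove the upper and lower bounds, and Chapter 6 removes the need to know the constants.

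# Chapter 3. Evaluating the Step and Correcting the Multipliers

## 3.1 Statement of the Iteration

**Iteration STEP:** Given $x$, $\lambda$, $\Delta$ and $\beta\in(0,\tfrac12]$, set
$$\delta=\frac{\beta\Delta}{16\sqrt\kappa},\qquad\eta=\frac{\gamma\delta^2}{64}=\frac{\gamma\beta^2\Delta^2}{2^{14}\kappa},\qquad t=\frac{\gamma\delta^2}{16K\Delta^2}=\frac{D\beta^2}{2^{12}\kappa^2}.$$

1. Find $y\in E(x,\Delta)$ whose value in TR$(x,\Delta)$ is within $\eta$ of the minimum.
2. If $E(y,\delta)$ is nonempty, find $z\in E(y,\delta)$ whose value in TR$(y,\delta)$ is within $\eta$ of the minimum.
3. **If** $z$ exists and $q_y(z)\le q_x(y)+\gamma\delta^2/4$, **then** accept the step:
$$x_+=y,\qquad\Delta_+=\beta\Delta,\qquad\lambda_+=\lambda .$$
4. **Else** reject the step:
$$x_+=x,\qquad\Delta_+=\Delta,\qquad\lambda_+=\lambda+t\,\tilde h(y)/\|\tilde h(y)\| .$$

The correction has the familiar first-order multiplier direction. We count corrections as in the relaxation method for linear inequalities of Agmon [1954] and Motzkin and Schoenberg [1954].

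## 3.2 Progress in One Iteration

Call the iteration *accurate* if, for $(u,r)=(x,\Delta)$ and $(u,r)=(y,\delta)$, every $v$ with $\|v-u\|\le r$ lies in $\Omega$ and
$$|q_u(v)-l(v,\lambda)|\le\eta,\qquad D\|\tilde h(v)-h(v)\|\le\eta,\qquad4\rho K^2\Delta^4\le\eta. \tag{3.1}$$

**Lemma 3.1** Assume A1 and A2. Suppose that $\operatorname{dist}(x)\le\Delta/4$, $\|\lambda-\lambda_*\|\le D$, and the iteration is accurate. Then it is well defined, and:

(i) if the step is accepted, $\operatorname{dist}(x_+)\le\Delta_+/4$;

(ii) if the step is rejected, $\|\lambda_+-\lambda_*\|^2\le\|\lambda-\lambda_*\|^2-t^2$.

**Proof** Let $(u,r)$ be either of the two pairs. Since $\eta/D=K\delta^2/(64\kappa)\le Kr^2/64$,
$$\|h(v)-a_u(v)\|\le\tfrac12K\|v-u\|^2+\tfrac1{64}Kr^2\qquad\text{for }\|v-u\|\le r. \tag{3.2}$$

Suppose that $\operatorname{dist}(u)\le r/2$, and let $x_*$ be a nearest point of $X_*$. By (3.2), $\|a_u(x_*)\|\le Kr^2/4$, so $x_*\in E(u,r)$. Also $q_u(x_*)\le l(x_*,\lambda)+\eta=f_*+\eta$. Hence the computed solution $v$ of TR$(u,r)$ exists and satisfies
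$$q_u(v)\le f_*+2\eta\qquad\text{whenever }\operatorname{dist}(u)\le r/2. \tag{3.3}$$
In particular, $y$ exists and $q_x(y)\le f_*+2\eta$.

Next let $v$ be any point of $E(u,r)$. Then $\|a_u(v)\|\le Kr^2$, so $\|h(v)\|$ and $\|\tilde h(v)\|$ are both at most $2Kr^2$. By A1 and (3.1),
$$(\lambda_*-\lambda)^Th(v)=l(v,\lambda_*)-l(v,\lambda)\ge f_*-q_u(v)+\gamma\operatorname{dist}(v)^2-2\eta. \tag{3.4}$$

(i) Apply (3.4) to $z\in E(y,\delta)$. The acceptance test gives $q_y(z)\le f_*+2\eta+\gamma\delta^2/4$, so
$$\gamma\operatorname{dist}(z)^2\le2DK\delta^2+\tfrac14\gamma\delta^2+4\eta\le4\kappa\gamma\delta^2 .$$
Therefore $\operatorname{dist}(y)\le2\sqrt\kappa\,\delta+\delta\le4\sqrt\kappa\,\delta=\beta\Delta/4$.

(ii) We claim that
$$f_*-q_x(y)+\gamma\operatorname{dist}(y)^2\ge\tfrac14\gamma\delta^2-2\eta .$$
If $\operatorname{dist}(y)>\delta/2$, this follows from $q_x(y)\le f_*+2\eta$. Otherwise (3.3) shows that $z$ exists and $q_y(z)\le f_*+2\eta$. Rejection then means that $q_x(y)<q_y(z)-\gamma\delta^2/4$, which again gives the claim.

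Applying (3.4) to $y\in E(x,\Delta)$, and then the second inequality of (3.1), we obtain
$$(\lambda_*-\lambda)^T\tilde h(y)\ge\tfrac14\gamma\delta^2-5\eta\ge\tfrac18\gamma\delta^2 .$$
Thus $\tilde h(y)\ne0$. Since $\|\tilde h(y)\|\le2K\Delta^2$, the unit vector $w=\tilde h(y)/\|\tilde h(y)\|$ satisfies $(\lambda_*-\lambda)^Tw\ge t$. Expanding $\|\lambda+tw-\lambda_*\|^2$ proves (ii). $\square$

# Chapter 4. The Two Local Algorithms

Both algorithms repeat STEP. Write $x_j$ and $\Delta_j$ for the point and radius after $j$ acceptances. We have $\|x_{j+1}-x_j\|\le\Delta_j$, $\Delta_{j+1}\le\Delta_j/2$ and $\delta\le\Delta/2$. Consequently,

$$\text{every ball used after }x_j\text{ is reached lies within }2\Delta_j\text{ of }x_j. \tag{4.1}$$

In particular, all these balls lie in $\Omega$.

## 4.1 Using the Hessian of the Lagrangian

**Algorithm S:** Repeat STEP with $(\tilde f,\tilde h)=(f,h)$. While seeking the $j$th acceptance, use
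$$\beta=\beta_j=\frac12\Big(\frac{1+\ln j}{j}\Big)^{1/4}.$$

**Theorem 4.1** Under A1–A4, the iterates of Algorithm S converge to a point of $X_*$, with $\operatorname{dist}(x_j)\le\Delta_0\beta_1\cdots\beta_j/4$. At most
$$2^{28}\kappa^4\,\frac{j}{1+\ln j} \tag{4.2}$$
steps are rejected before $x_j$ is reached. Accuracy $\varepsilon$ is attained within
$$(4+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$
SQP evaluations, where the $o(1)$ term depends only on $\kappa$, $\Delta_0$ and $\varepsilon$.

**Proof** We show by induction that the hypotheses of Lemma 3.1 hold at every iteration. The bounds on $\operatorname{dist}(x)$ and $\|\lambda-\lambda_*\|$ hold initially by A4, and the lemma preserves them. It remains to check (3.1).

While we seek $x_j$, we have $\Delta\le2^{-j}R$ and $\beta_j^2\ge\frac14j^{-1/2}\ge2^{-j-1}$. Hence
$$\eta/\Delta^2\ge2^{-j-15}\gamma/\kappa .$$
By (1.1), both $M\Delta/6$ and $4\rho K^2\Delta^2$ are at most the right side. By A3, the error in $q_u$ is at most $M\Delta^3/6$. Since $\tilde h=h$, (3.1) follows.

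By Lemma 3.1(ii), the numbers $t^2$, summed over all rejections, total at most $D^2$. The sequence $\beta_j$ is nonincreasing, so each rejection before $x_j$ has $t\ge D\beta_j^2/(2^{12}\kappa^2)$. This proves (4.2). There are therefore infinitely many acceptances. The $x_j$ converge by (4.1), and their limit lies in the closed set $X_*$.

Each iteration needs one evaluation at $(y,\lambda)$. If the step is accepted, that evaluation also serves at the new center. If it is rejected, one more is needed at $(x,\lambda_+)$. By (4.2), $x_j$ costs $(1+o(1))j$ evaluations. Finally,
$$\ln(\Delta_0/\Delta_j)=\sum_{i\le j}\ln(1/\beta_i)=\big(\tfrac14+o(1)\big)\,j\ln j,$$
and solving $\Delta_j\le\varepsilon$ for $j$ gives the stated count. $\square$

If $f$ and $h$ are quadratic and A1 holds on $\mathbb R^n$ with $\rho=0$, then we can take $M=0$, and (1.1) places no restriction on $R$. The theorem is then global: any $\Delta_0\ge4\operatorname{dist}(x_0)$ will do.

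## 4.2 Using the Hessians of the Constraints

With the separate Hessians, one evaluation can serve for many iterations and many multipliers.

**Algorithm F:**

1. Make a full evaluation at the current point. Let $(\tilde f,\tilde h)$ be the second-order Taylor polynomials there, and let $\bar\Delta$ be the current radius.
2. Repeat STEP with $\beta=1/2$ until $R\Delta^2<\bar\Delta^3$.
3. Go to 1.

**Theorem 4.2** Under A1–A4, the iterates of Algorithm F converge to a point of $X_*$. For $0<\varepsilon<\Delta_0$, accuracy $\varepsilon$ is attained with at most
$$\big\lceil\log_{3/2}\log_2(R/\varepsilon)\big\rceil$$
full evaluations and at most $2^{28}\kappa^4+\lceil\log_2(\Delta_0/\varepsilon)\rceil$ iterations.

**Proof** We use the same induction and check (3.1). Now $\eta=2^{-16}\gamma\Delta^2/\kappa$. Every iteration begins with $\bar\Delta^3\le R\Delta^2$; just after an evaluation, this holds because $\bar\Delta=\Delta\le R$.

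The function $\tilde l(\cdot,\lambda)=\tilde f+\lambda^T\tilde h$ is quadratic, so it equals $q_u$. By A3, (4.1) and (1.1), every $v$ in the balls used and every $\lambda'$ with $\|\lambda'-\lambda_*\|\le D$ satisfy
$$|\tilde l(v,\lambda')-l(v,\lambda')|\le\tfrac16M(2\bar\Delta)^3\le\tfrac43MR\Delta^2\le\eta .$$
Taking $\lambda'=\lambda$ gives the first inequality of (3.1). Taking $\lambda'=\lambda_*\pm Dw$, for an arbitrary unit vector $w$, and subtracting gives the second. The third follows from $4\rho K^2\Delta^4\le\rho K^2R^2\Delta^2\le\eta$.

As before, there are at most $2^{28}\kappa^4$ rejections. Each acceptance halves the radius, which gives the iteration count and convergence. Successive values of $\bar\Delta$ satisfy $\bar\Delta_+/R<(\bar\Delta/R)^{3/2}$, and $\Delta_0/R\le1/2$. Thus $p$ evaluations bring the radius down to at most $R\,2^{-(3/2)^p}$. $\square$

# Chapter 5. Lower Bounds

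Let $\mathcal P$ be the class of problems, in all dimensions, that satisfy A1–A4 with $\Omega=\mathbb R^n$, $x_0=0$, $\lambda_0=0$ and
$$\gamma=\tfrac14,\quad D=1,\quad K=16,\quad M=2,\quad\rho=0,\quad R=2^{-26},\quad\Delta_0=R/2 .$$

An algorithm may be randomized, may choose its evaluation points anywhere, and may do unlimited computation between evaluations. We assume only that its choices are measurable. Denote its $k$ evaluation points by $p_1,\dots,p_k$ and its output by $p_{k+1}$. Superscripts in this chapter index blocks or coordinates.

The constructions are chains in the tradition of Nemirovski and Yudin [1983]. In each of them $f(x)=\frac12\|x\|^2$, and $\nabla h$ is nonsingular everywhere. Thus ill-conditioning alone causes the difficulty.

## 5.1 SQP Evaluations

We will use a standard property of Gaussian vectors. Suppose that a standard Gaussian vector is observed through finitely many linear functionals, each chosen as a function of the earlier observations. Conditionally on the observations, its component orthogonal to these functionals is standard Gaussian on that subspace. This follows by induction from the independence of orthogonal components. A related conditioning argument for matrix-vector products appears in Braverman, Hazan, Simchowitz and Woodworth [2019].

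**Theorem 5.1** For every $k$ and every algorithm that makes $k$ SQP evaluations, there is a problem in $\mathcal P$, with quadratic $f$ and $h$, on which
$$\operatorname{dist}(p_{k+1})\ge\frac{\Delta_0}{32}\,16^{-k}(k+1)^{-k/4}$$
with probability at least $5/6$. Hence accuracy $\varepsilon$ on $\mathcal P$, with success probability $1/2$, requires $(4-o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ SQP evaluations.

**Proof** Put $N=k+1$ and $n=m=Nd$. We will let $d\to\infty$ with $k$ fixed. Split $x$, $h$ and $\lambda$ into $N$ blocks of length $d$, and set
$$\omega=\tfrac1{16}N^{-1/4},\qquad a_j=\tfrac1{16}\Delta_0\,\omega^{j-1},\qquad\sigma_j=a_j/\omega^2 .$$
Let $y_1\in\mathbb R^d$ and the bilinear maps $G_1,\dots,G_k:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ have independent $\mathcal N(0,1/d)$ coefficients. Define
$$h^1(x)=\sigma_1(x^1-a_1y_1),\qquad h^{j+1}(x)=\sigma_{j+1}x^{j+1}-G_j(x^j,x^j).$$
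Put $y_{j+1}=G_j(y_j,y_j)$. Since $\sigma_{j+1}a_{j+1}=a_j^2$, the only feasible point is $x_*$, with blocks $x_*^j=a_jy_j$.

*1. The problem belongs to $\mathcal P$ with probability tending to one.*

Given $y_j$, the vector $y_{j+1}$ is $\mathcal N(0,\|y_j\|^4I/d)$. Hence each $\|y_j\|$ tends to $1$ in probability.

The unit sphere has a $1/6$-net of at most $13^d$ points. The bilinear norm $\|G_j\|$ is at most twice the maximum of $w^TG_j(v,v')$ over triples from the net. Each of these numbers is $\mathcal N(0,1/d)$, so
$$\Pr(\|G_j\|>8)\le13^{3d}e^{-8d}\to0 .$$

Suppose then that $\|y_j\|\le2$ and $\|G_j\|\le8$ for all $j$. Then A2 holds with $K=16$, A3 is trivial, and $\|x_*\|\le4a_1=\Delta_0/4$.

The equations $\nabla_xl(x_*,\lambda_*)=0$ determine the blocks of $\lambda_*$ in reverse order. With $\lambda_*^{N+1}=0$, they give
$$\sigma_j\|\lambda_*^j\|\le\|x_*^j\|\big(1+16\|\lambda_*^{j+1}\|\big),\qquad\text{so}\qquad\|\lambda_*^j\|\le2\omega^2\big(1+16\|\lambda_*^{j+1}\|\big).$$
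By induction, $\|\lambda_*^j\|\le4\omega^2\le1/64$. It follows that
$$\|\lambda_*\|\le4\omega^2\sqrt N\le1,\qquad\nabla_x^2l(\cdot,\lambda_*)\succeq\big(1-\tfrac{16}{64}\big)I\succeq\tfrac12I .$$
Thus A1 and A4 hold with $X_*=\{x_*\}$.

*2. The algorithm advances at most one block per evaluation.*

Let $\nu_1,\dots,\nu_k$ be the multipliers at which the algorithm evaluates. For $1\le i\le N$, put
$$S_i=\operatorname{span}\{p_1^i,\dots,p_i^i\}\subset\mathbb R^d,$$
and let $r_i$ be the distance from $y_i$ to $S_i$. We show that $r_i\ge1-o(1)$ in probability, uniformly over algorithms. This holds for $i=1$ because $p_1$ is independent of $y_1$.

For the inductive step, condition on the algorithm's random choices, on $y_1$, and on every map except $G_i$. This fixes $y_i$. The first $i$ evaluations involve $G_i$ only through
$$G_i(p_s^i,\cdot),\qquad G_i(\cdot,p_s^i),\qquad(\nu_s^{i+1})^TG_i(\cdot,\cdot),\qquad s\le i .$$
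These are adaptively chosen linear observations of $G_i$, and we condition on them as well. This fixes $S_i$, $r_i$, $p_{i+1}$, $S_{i+1}$ and the space $U=\operatorname{span}\{\nu_s^{i+1}:s\le i\}$.

The unobserved component of $G_i$ is its projection on $U^\perp\otimes S_i^\perp\otimes S_i^\perp$. This component still has independent $\mathcal N(0,1/d)$ coordinates. Therefore
$$y_{i+1}=c+r_i^2\zeta,$$
where $c$ is fixed and $\zeta$ is $\mathcal N(0,I/d)$ on $U^\perp$.

Let $P$ be the orthogonal projector onto the complement of $U+S_{i+1}+\operatorname{span}\{c\}$. Its rank is at least $d-2k-2$, and
$$r_{i+1}\ge\|Py_{i+1}\|=r_i^2\|P\zeta\| .$$
Here $d\|P\zeta\|^2$ is chi-square with $\operatorname{rank}P$ degrees of freedom. Hence $\|P\zeta\|\to1$ in probability, which completes the induction.

*3. Conclusion.*

Since $p_{k+1}^N\in S_N$, we have $\|p_{k+1}-x_*\|\ge a_Nr_N$. For large $d$, with probability at least $5/6$, the problem lies in $\mathcal P$ and $r_N\ge1/2$. Averaging over the problem yields one member of $\mathcal P$ on which the error is at least $a_N/2$ with probability at least $5/6$. This is the stated bound. Taking logarithms gives the count. $\square$

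The number of constraints must grow in this theorem, because $m+1$ SQP evaluations at one point yield a full evaluation.

## 5.2 Full Evaluations

**Theorem 5.2** There is an absolute constant $C$ with the following property. For every $k$ and every algorithm that makes $k$ full evaluations, there is a problem in $\mathcal P$ with $n=m=k+1$ on which
$$\operatorname{dist}(p_{k+1})\ge2^{-C(3/2)^k}$$
with probability at least $5/6$. Hence accuracy $\varepsilon$ on $\mathcal P$, with success probability $1/2$, requires $\log_{3/2}\log_2(1/\varepsilon)-O(1)$ full evaluations.

**Proof** Fix a smooth function $b$ that vanishes outside $(-\frac13,\frac13)$ and has $b(0)=1$ and $b'(0)=0$. Let $B\ge1$ bound $|b''|$ and $|b'''|$. Define
$$a_1=\Delta_0/8,\qquad w_j=8^{-j}a_j,\qquad a_{j+1}=\big(2^{-j-1}w_j^3/B\big)^{1/2},\qquad\sigma_j=2^ja_j .$$
Then $w_j\le1$, $a_{j+1}\le a_j/2$, and $\sigma_{j+1}a_{j+1}=w_j^3/B$.

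Choose $\xi_j$ uniformly from $\{w_j,2w_j,\dots,8^jw_j\}$, independently for $j=1,\dots,k+1$. Set
$$h^1(x)=\sigma_1(x^1-\xi_1),\qquad h^{j+1}(x)=\sigma_{j+1}\Big(x^{j+1}-\xi_{j+1}\,b\Big(\frac{x^j-\xi_j}{w_j}\Big)\Big).$$
The only feasible point is $x_*=\xi$, and $\|x_*\|\le2a_1=\Delta_0/4$. Its multipliers are $\lambda_*^j=-\xi_j/\sigma_j$, so $|\lambda_*^j|\le2^{-j}$ and $\|\lambda_*\|\le1$.

The nonlinear part of $h^{j+1}$ depends only on $x^j$, and its second and third derivatives are bounded by $1$. This gives A2. It also shows that $\nabla_x^2l$ is diagonal, that it is $2$-Lipschitz for $\|\lambda\|\le2$, and that it is at least $I/2$ for $\lambda=\lambda_*$. Thus every such problem is in $\mathcal P$.

Consider a simulated run in which the $i$th evaluation is answered as though the terms $b((x^j-\xi_j)/w_j)$ were zero for all $j\ge i$. That answer depends only on $\xi_1,\dots,\xi_i$. Hence the simulated point $\hat p_i$ is independent of $\xi_j$ for $j\ge i$.

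A real number is within $w_j/3$ of at most one possible value of $\xi_j$. The probability that
$$|\hat p_i^{\,j}-\xi_j|\le w_j/3\qquad\text{for some } i\le j\le k+1$$
is therefore at most $\sum_{j\ge1}j8^{-j}=8/49<1/6$.

Outside this event, the omitted terms vanish near each simulated evaluation point. By induction the simulated and true runs coincide, and $\|p_{k+1}-x_*\|>w_{k+1}/3$. Finally,
$$\log_2\frac1{w_{j+1}}=\frac32\log_2\frac1{w_j}+\frac72(j+1)+\frac12\log_2B,$$
so $\log_2(3/w_{k+1})\le C(3/2)^k$. Averaging over $\xi$ finishes the proof. $\square$

## 5.3 The Need for a Single Multiplier

Our algorithms solve a number of ordinary trust region subproblems that is polynomial in $\kappa$ and $\log(\Delta_0/\varepsilon)$. One might hope to replace A1 by the weaker requirement that an exact penalty function grow quadratically. The next theorem shows why we have not done so.

We use the theorem of Valiant and Vazirani [1986]: if a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then NP = RP.

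**Theorem 5.3** Consider problems with rational quadratic $f$ and $h$ that satisfy the Lipschitz bound in A2 and have a feasible point $x_*$ with $\|x_*\|\le\Delta_0/4$ and
$$f(x)+\|h(x)\|\ge f(x_*)+\gamma\|x-x_*\|^2\qquad\text{for all }x .$$
Suppose that a randomized algorithm finds $x_*$ to within $\varepsilon$, with probability at least $2/3$, in time polynomial in the input length, $K/\gamma$ and $\Delta_0/\varepsilon$. Then NP = RP. This remains true if the algorithm is required to work only for $\Delta_0\le2^{-n}$.

**Proof** Write a uniquely satisfiable formula as a circuit of NAND gates with $n$ wires. Take $f=0$, and let $h$ have the following components:

- $(x^i)^2-x^i$ for each wire;
- $1-x^ix^j-x^r$ for each gate with inputs $i,j$ and output $r$;
- $x^{\rm out}-1$ for the output wire.

There is exactly one zero $x_*\in\{0,1\}^n$, and we can take $K=2m$.

Let $\tau$ be the largest absolute value of a component of $h(x)$. If $\tau\le1/100$, each $x^i$ is within $2\tau$ of $0$ or $1$. At the rounded point, every component of $h$ is an integer of magnitude at most $8\tau<1$. The rounded point is therefore $x_*$, and $\|x-x_*\|^2\le4n\tau^2\le n\|h(x)\|$.

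If $\tau>1/100$, use the inequality $(u-c)^2\le2|u^2-u|+1$, valid for $c\in\{0,1\}$. It gives
$$\|x-x_*\|^2\le2n\tau+n\le102n\|h(x)\| .$$
In both cases the growth condition holds with $\gamma=1/(102n)$.

Replacing $h(x)$ by $s^2h(x/s)$ preserves $K$ and $\gamma$ and moves the solution to $sx_*$. Take $s=2^{-n}/(4n)$, $\Delta_0=4ns$ and $\varepsilon=s/4$. Dividing the algorithm's output by $s$ and rounding gives the satisfying assignment. $\square$

# Chapter 6. The Nonlinear Programming Algorithm

We now drop A1–A4 and assume only that $f$ and $h$ have locally Lipschitz second derivatives on $\mathbb R^n$. Let $u_1,u_2,\dots$ be the iterates of any global method for Problem ENLP.

A *trial of level $p$ from $u$* is Algorithm S with $x_0=u$, $\lambda_0=0$ and
$$\gamma=1/p,\qquad D=K=\rho=p,\qquad M=p^2 .$$
We take $R$ to be the largest number allowed by (1.1), and $\Delta_0=R/2$. The trial is abandoned as soon as one of the following occurs.

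(a) $E(x,\Delta)$ is empty, or a step is rejected with $h(y)=0$.

(b) The sum of $t^2$ over the rejections exceeds $D^2$, or $\|\lambda\|>2D$.

(c) A step is accepted, but $\|z-x\|>\Delta/2$ or $\|a_x(z)\|>K\Delta^2/2$.

**Algorithm NLP:** For $i=1,2,\dots$, compute $u_i$ and run the trials of levels $1,\dots,i$ from $u_i$, in order.

If every trial is abandoned, the global method proceeds undisturbed.

**Theorem 6.1**

(i) A trial that is never abandoned converges R-superlinearly to a feasible point $\bar x$. There is a multiplier $\bar\lambda$ such that $\nabla_xl(\bar x,\bar\lambda)=0$ and $\nabla_x^2l(\bar x,\bar\lambda)$ is positive semidefinite on the null space of $\nabla h(\bar x)^T$.

(ii) If a limit point of $\{u_i\}$ is feasible and satisfies the second-order sufficient conditions for some multiplier, then some trial is never abandoned.

No constraint qualification is required.

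**Proof** (i) Rule (b) enforces the bound (4.2) and keeps $\lambda$ bounded. By (4.1), $x_j\to\bar x$ with $\|x_j-\bar x\|\le2\Delta_j$. Since $x_j$ costs $(1+o(1))j$ evaluations and $\Delta_j^{1/j}\to0$, the convergence is R-superlinear.

Consider the accepted iterations as $j\to\infty$. Because $\beta_j\to0$, we have $\delta=o(\Delta)$ and $\eta=o(\Delta^2)$. Also $z\to\bar x$ and $h(z)=O(\delta^2)$, so $h(\bar x)=0$. The choice of $y$, the acceptance test and Taylor's theorem give
$$l(v,\lambda)\ge l(z,\lambda)-o(\Delta^2)\qquad\text{uniformly for }v\in E(x,\Delta). \tag{6.1}$$

Let $w$ be any unit vector, and let $d$ be a unit vector with $\nabla h(\bar x)^Td=0$. Then $\|\nabla h(x)^Td\|=O(\Delta)$. By rule (c), there is a constant $s>0$ such that, for all large $j$, the points
$$z+s\Delta^2w\qquad\text{and}\qquad z\pm s\Delta d$$
belong to $E(x,\Delta)$.

Using the first of these points in (6.1), for all $w$, shows that $\nabla_xl(z,\lambda)\to0$. Adding (6.1) for the other two shows that $d^T\nabla_x^2l(z,\lambda)d\ge-o(1)$. Any limit point $\bar\lambda$ of the multipliers has the required properties.

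(ii) Let $x_*$ be the limit point and $\lambda_*$ its multiplier. By Lemma 1.1, A1 holds with $X_*=\{x_*\}$ on some ball $\Omega$ about $x_*$. On this ball, $\nabla_x^2l(\cdot,\lambda)$ has Lipschitz constant $O(1+\|\lambda\|)$.

Thus, for large $p$, the constants of level $p$ satisfy A1–A3, we have $\|\lambda_*\|\le D$, and $3\Delta_0$ is less than the radius of $\Omega$. Fix such a $p$. Some $i\ge p$ has $\|u_i-x_*\|\le\Delta_0/4$, so A4 holds for the trial of level $p$ from $u_i$. This trial is reached unless an earlier one runs forever.

By Lemma 3.1 and the proof of Theorem 4.1, rules (a) and (b) never apply to it. At an accepted step,
$$\|z-x\|\le\tfrac14\Delta+\tfrac14\Delta_++\delta\le\tfrac12\Delta,\qquad\|a_x(z)\|\le2K\delta^2+\tfrac18K\Delta^2\le\tfrac12K\Delta^2 .$$
So rule (c) never applies either. $\square$

# Chapter 7. Concluding Remarks

Under a quantitative second-order sufficiency condition, a trust region iteration can converge superlinearly with no rank estimate and no accurate starting multiplier. Its radius and rate depend only on the constants in A1–A4. The best uniform error after $k$ evaluations is $k^{-(1/4+o(1))k}$ when the Hessian of the Lagrangian is supplied. When the separate Hessians are supplied, the best uniform order is $3/2$.

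The analysis uses exact arithmetic and treats equality constraints only. The numerical constants and the factor $\kappa^4$ have not been optimized, and we have not tested the algorithms numerically. On a fixed regular problem, ordinary SQP is eventually faster than either of them. We leave open the sharp dependence on $m$ for SQP evaluations, and whether comparably cheap subproblems give the same rates for inequality constraints.

# Bibliography

[1] S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.*, 6, 1954.

[2] M. Anitescu. A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming. *SIAM J. Optim.*, 12, 2002.

[3] A. S. Berahas, F. E. Curtis, M. J. O'Neill, and D. P. Robinson. A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians. arXiv:2106.13015, 2021.

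[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212, 2019.

[5] M. R. Celis, J. E. Dennis, and R. A. Tapia. A trust region strategy for nonlinear equality constrained optimization. In *Numerical Optimization 1984*. SIAM, 1985.

[6] F. E. Curtis, L. Guo, and D. P. Robinson. A local-linearly convergent algorithm for nonconvex equality-constrained optimization. arXiv:2608.12665, 2026.

[7] N. Dimou and M. J. O'Neill. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747, 2026.

[8] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, 22, 2012.

[9] F. Goyens and G. N. Grapiglia. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134, 2026.

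[10] W. W. Hager. Stabilized sequential quadratic programming. *Comput. Optim. Appl.*, 12, 1999.

[11] A. F. Izmailov and M. V. Solodov. Newton-type methods for optimization problems without constraint qualifications. *SIAM J. Optim.*, 15, 2004.

[12] A. F. Izmailov and M. V. Solodov. Stabilized SQP revisited. *Math. Prog.*, 133, 2012.

[13] A. F. Izmailov and M. V. Solodov. Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. *TOP*, 23, 2015.

[14] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 4, 1983.

[15] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 6, 1954.

[16] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[17] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.

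[18] A. L. Wang and F. Kılınç-Karzan. Accelerated first-order methods for a class of semidefinite programs. *Math. Prog.*, 2025.

[19] K. A. Williamson. *A Robust Trust Region Algorithm for Nonlinear Programming.* PhD thesis, Rice University. Report CRPC-TR90098, 1990; revised 1991.

[20] S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput. Optim. Appl.*, 11, 1998.
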